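# Accelerating Proxy Convexity: Optimal Deterministic Rates for Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei and Gu showed that gradient descent on a non-convex objective minimizes a proxy objective whenever proxy convexity or a proxy Polyak–Łojasiewicz (PL) inequality holds. We determine how fast the proxy of a smooth proxy convex objective can be minimized. For smoothness $L$, initial gap $\Delta$ and comparator distance $R$, the deterministic query complexity of reaching accuracy $\varepsilon$ is $\Theta\big(\varepsilon^{-1}R\sqrt{L\Delta\log(LR^2/\Delta)}\big)$. The square root of the logarithm is necessary, and randomization removes it. As a consequence, the deterministic complexity of smooth $\gamma$-quasar-convex minimization is $\Theta\big(\gamma^{-1}\sqrt{(LR^2/\varepsilon)\log(LR^2/\varepsilon)}\big)$. This improves both the upper and the lower bound of Hinder, Sidford and Sohoni. The same algorithm gives a nearly quadratic speedup for proxy PL inequalities that come from a fixed direction, such as those of one-hidden-layer networks.

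## 1 Introduction

Many guarantees for neural network training rest on an inequality showing that the gradient of the training loss controls a second quantity, such as the classification error. Frei and Gu [FG21] organized these arguments into a framework and proved convergence rates for gradient descent (GD) within it. We ask for the best rate that any gradient-based method can achieve.

Let $f:\mathbb R^d\to\mathbb R$ be the objective, let $w_0$ be the initialization, and let $\Delta>0$ be an upper bound on $f(w_0)-\inf f$. A *query* at $w$ returns $f(w)$ and $\nabla f(w)$. We study two conditions.

**Definition 1.1** (Proxy convexity [FG21]). The function $f$ is *$(g,h)$-proxy convex* if
$$\langle\nabla f(w),w-v\rangle\ge g(w)-h(v)\qquad\text{for all }w,v.$$

**Definition 1.2** (Directional proxy PL inequality). Let $\alpha,\mu>0$ and $\xi\in\mathbb R$. The function $f$ satisfies the *directional $(g,\xi,\alpha,\mu)$-PL inequality* if, for some unit vector $u$,
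$$\langle-\nabla f(w),u\rangle_+^{\alpha}\ge\tfrac\mu2\,(g(w)-\xi)\qquad\text{for all }w.$$

The proxy PL inequality of [FG21] has $\|\nabla f(w)\|^\alpha$ on the left. Their derivation for one-hidden-layer networks passes through the directional form. Our algorithms are not given $g$, $h$ or $u$.

We prove three results for $L$-smooth objectives. Write $\kappa=LR^2/\Delta$.

1. If $f$ is $(g,h)$-proxy convex, $\kappa$ exceeds a constant, and $\varepsilon\le\Delta/13$, a deterministic method finds points $w_k$ with
$$\min_k g(w_k)\le\inf_{\|v-w_0\|\le R}h(v)+\varepsilon$$
in $O(R\sqrt{L\Delta\log\kappa}/\varepsilon)$ queries. No deterministic method can improve this by more than a constant factor. A randomized method needs no logarithm.
2. We close the logarithmic gap left in [HSS20] for quasar-convex functions. In particular, smooth star-convex minimization is strictly harder than smooth convex minimization for deterministic algorithms.
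3. Under a directional proxy PL inequality, where the bound of [FG21] is of order $B^2$ iterations, $O(B\sqrt{\log B})$ queries suffice.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $a_+=\max(a,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants. We use two standard facts about an $L$-smooth $f$: a gradient step of size $1/L$ lowers $f$ by at least $\|\nabla f\|^2/(2L)$, and hence $\|\nabla f\|^2\le2Lf$ if $f\ge0$.

## 2 Our Rates in Comparison to Known Rates

For proxy convex $f$, [FG21, Theorem 4.1] gives $L_1^2R^2/\varepsilon^2$ iterations if $\|\nabla f\|\le L_1$. If instead $\|\nabla f\|^2\le2L_2g$, it gives $O(L_2R^2/\varepsilon)$ iterations, with $h(v)$ inflated by a constant factor. The first bound is optimal for Lipschitz convex functions [NY83]. Their PL bound [FG21, Theorem 3.1] includes the problem of finding stationary points, where it is also optimal [CDHS20]. Faster rates must therefore use more structure. We use smoothness, which their PL theorem already assumes, and, in the PL case, the fixed direction.

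For smooth $f$, the extragradient analysis of [Nem04] already gives $O(LR^2/\varepsilon)$ queries, because its one-step inequality does not use monotonicity. Our bound is smaller by a factor of order $\sqrt{\kappa/\log\kappa}$. It is nearly linear in $R$ instead of quadratic.

The closest accelerated results concern the case where the proxy is a multiple of the objective. For $\gamma\in(0,1]$, the function $f$ is *$\gamma$-quasar-convex* about a minimizer $v$ if
$$\langle\nabla f(w),w-v\rangle\ge\gamma\,(f(w)-f(v))\qquad\text{for all }w.$$
The case $\gamma=1$ is star-convexity. If such an $f$ is $L$-smooth and $f(v)=0$, then for every $v'$,
$$\langle\nabla f(w),w-v'\rangle\ge\gamma f(w)-\sqrt{2Lf(w)}\,\|v'-v\|\ge\frac\gamma2f(w)-\frac L\gamma\|v'-v\|^2.\tag{1}$$
Thus $f$ is proxy convex with $g=\gamma f/2$ and $h(v)=0$. With $\kappa_\varepsilon=LR^2/\varepsilon$, the bounds for finding an $\varepsilon$-minimizer compare as follows.

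| Algorithms | Upper bound | Lower bound |
|---|---|---|
| Deterministic [HSS20] | $O(\gamma^{-1}\sqrt{\kappa_\varepsilon}\,\log(\kappa_\varepsilon/\gamma))$ | $\Omega(\gamma^{-1}\sqrt{\kappa_\varepsilon})$ |
| Randomized [WW23] | $O(\gamma^{-1}\sqrt{\kappa_\varepsilon})$ | |
| Deterministic, this paper | $O(\gamma^{-1}\sqrt{\kappa_\varepsilon\log\kappa_\varepsilon})$ | $\Omega(\gamma^{-1}\sqrt{\kappa_\varepsilon\log\kappa_\varepsilon})$ |

The logarithm in [HSS20] comes from a binary search in each iteration. Wang and Wibisono [WW23] avoid the search by randomizing. Our lower bound shows that no deterministic method attains their rate.

## 3 Directional Proxy PL Inequality Implies Accelerated Guarantees

In this section we describe the algorithm, state its guarantee under Definition 1.2, and apply it to neural networks. Proofs of the theorems appear in Section 5.

### 3.1 Main Result

The new ingredient is a bisection that may leave the segment it searches.

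**Algorithm 1** (Shifted bisection). The inputs are $x,p\in\mathbb R^d$ and an integer $m$. Set $y_0=x$. For $j=0,\dots,m-1$, let
$$p_j=2^{-j-1}p,\qquad D_j(y)=f(y+p_j)-f(y),\qquad b_j=\nabla D_j(y_j),$$
$$y_{j+1}=\begin{cases}y_j+b_j/(2L)&\text{if }D_j(y_j)+\|b_j\|^2/(4L)\ge D_j(y_j+p_j),\\ y_j+p_j&\text{otherwise.}\end{cases}$$
Return $y_m$. Each round uses three queries.

**Algorithm 2.** The parameters are integers $m\ge4$ and $K\ge1$. Set $\theta=2^{-m}$, $\delta=\Delta/(mK)$, $\eta=1/(16L\theta)$ and $x=z=w_0$. For the current $x$ and $z$, write
$$p=\theta(z-x),\qquad\mathcal E(y)=f(y)+\tfrac{L\theta^2}{2}\|z-y\|^2.$$
Repeat the following until $K$ cuts have been made.

- *Descent.* If one of the points $x-\nabla\mathcal E(x)/(2L)$ and $x+p$ has $\mathcal E$-value at most $\mathcal E(x)-\delta$, move $x$ to the first such point.
- *Cut.* Otherwise, let $w$ be the output of Algorithm 1 on $(x,p,m)$, and replace $z$ by $z-\eta\nabla f(w)$.

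Return the points $w_1,\dots,w_K$ used in the cuts.

A cut costs about $m$ times as much as a descent step, so we can afford $m$ descent steps per cut. This shrinks the squared gradient norm at the cuts by a factor of $m$, which saves a factor of $\sqrt m$ in their number. Ordinary bisection would lose this gain, since it can end at a point with a much larger gradient. Shifted bisection compensates for any change in the gradient with a larger slope along $p$.

**Theorem 3.1.** *Let $f$ be $L$-smooth and satisfy the directional $(g,\xi,\alpha,\mu)$-PL inequality. For $\varepsilon>0$, put $B=\max\{2,\sqrt{L\Delta}\,(\mu\varepsilon/2)^{-1/\alpha}\}$. Let $m\ge4$ be the least integer with $2^m\ge256mB$, and let $K=\lceil16B/\sqrt m\rceil$. Then Algorithm 2 makes $O(B\sqrt{\log B})$ queries, and*
$$\min_{k\le K}g(w_k)\le\xi+\varepsilon.$$

With $\Delta=f(w_0)$, the bound for GD in [FG21, Theorem 3.1] is of order $B^2$.

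### 3.2 Acceleration for One-Hidden-Layer Networks

We take the model of [FG21, Section 3.4] and the direction used in [FCG21]. Let
$$N(w;x)=\sum_{j=1}^ka_j\,\sigma(\langle w^{(j)},x\rangle),$$
with fixed $a_j\in\{\pm k^{-1/2}\}$ and initialization $w_0=0$. Assume $\sigma(0)=0$, $0<c_\sigma\le\sigma'\le1$ and $|\sigma''|\le1$. The $n$ samples satisfy $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Suppose a unit vector $\bar u$ has $y_i\langle\bar u,x_i\rangle\ge\lambda$, where $\lambda\in(0,1]$, for all but a fraction $\mathrm{err}$ of the samples.

Put $r_i(w)=y_iN(w;x_i)$ and $u=(a_j\bar u)_{j\le k}$, a unit vector. The gradient of $r_i$ has norm at most one, and its Hessian has operator norm at most one. Moreover,
$$\langle\nabla r_i(w),u\rangle=y_i\langle\bar u,x_i\rangle\cdot\frac1k\sum_j\sigma'(\langle w^{(j)},x_i\rangle).$$
This is at least $c_\sigma\lambda$ for samples with margin $\lambda$, and at least $-1$ for the others.

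For the logistic loss $\ell$, the objective $f=\frac1n\sum_i\ell(r_i)$ is $2$-smooth. With $g=\frac1n\sum_i|\ell'(r_i)|$, we get
$$\langle-\nabla f,u\rangle\ge c_\sigma\lambda\,g-2\,\mathrm{err}.$$
The training error is at most $2g$. For $\varepsilon\le1$, Theorem 3.1 therefore gives training error at most $4\,\mathrm{err}/(c_\sigma\lambda)+2\varepsilon$, with $B=O(1/(c_\sigma\lambda\varepsilon))$.

If $\mathrm{err}=0$, use instead $f=\log(1+\sum_ie^{-r_i})$. It is $2$-smooth, we may take $\Delta=\log(1+n)$, and $\langle-\nabla f,u\rangle\ge c_\sigma\lambda g$ for $g=1-e^{-f}$. If $g\le1/3$, then every $r_i$ is positive. So the training error reaches zero within $O(B\sqrt{\log B})$ queries, where
$$B=O\big(\sqrt{\log(1+n)}/(c_\sigma\lambda)\big).$$
This holds at every width. Perceptron-style analyses of leaky ReLU networks give iteration counts of order $\lambda^{-2}$ [BGMS18]. Up to the factor $\sqrt{\log B}$, our bound has the dependence on $n$ and $\lambda$ that accelerated perceptrons achieve for linear models [WHGA22].

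## 4 Proxy Convexity Implies Accelerated Guarantees

We now give matching upper and lower bounds under proxy convexity, and then specialize them to quasar-convex functions.

### 4.1 Main Result

**Theorem 4.1.** *Let $f$ be $(g,h)$-proxy convex, let $R>0$, and let $v$ be any point with $\|v-w_0\|\le R$.*

*(a) Suppose $f$ is $L$-smooth and $\kappa=LR^2/\Delta\ge16$. For $\varepsilon>0$, let $m\ge4$ be the least integer with $4^m\ge m\kappa$, and let $K=\lceil20R\sqrt{L\Delta}/(\varepsilon\sqrt m)\rceil$. Then Algorithm 2 achieves $\min_{k\le K}g(w_k)\le h(v)+\varepsilon$, and its number of queries is at most*
$$\frac{160\,R\sqrt{L\Delta\log_2\kappa}}{\varepsilon}+8\log_2\kappa.$$

*(b) Suppose $g$ is measurable, $f$ is continuously differentiable, and for some $L>0$ and $\nu\ge0$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+\nu\qquad\text{for all }x,y.$$
*Then a randomized method with $T$ queries achieves*
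$$\mathbb E\min_{t\le T}g(w_t)\le h(v)+\frac{R\sqrt{2L(\Delta+\nu T)}}{T}.$$

For smooth $f$, take $\nu=0$ in (b). If only $\|\nabla f\|\le L_1$ is known, take $\nu=2L_1^2/L$ with $L$ small. This recovers the $O(L_1R/\sqrt T)$ rate of [FG21, Theorem 4.1(a)]. Part (b) is a short adaptation of the continuized method [Eve+21, WW23]. Our main contributions are part (a) and its converse.

**Theorem 4.2.** *There are universal constants $c,\kappa_0>0$ with the following property. Let $\gamma\in(0,1]$ and $\kappa=LR^2/\Delta\ge\kappa_0$. There are integers*
$$T\ge c\gamma^{-1}\sqrt{\kappa\log\kappa}\qquad\text{and}\qquad d=O(T)$$
*such that, for every deterministic algorithm, some $L$-smooth $f:\mathbb R^d\to[0,\infty)$ satisfies:*

1. *$f$ is $\gamma$-quasar-convex about a point $v$ with $\|v\|\le R$ and $f(v)=0$;*
2. *$f(0)\le\Delta$;*
3. *$f\ge\Delta/6$ at each of the first $T$ queries.*

Output points are counted as queries. For $\varepsilon\le\Delta/13$, take $\gamma=13\varepsilon/\Delta$. By (1), this $f$ is proxy convex with $h(v)=0$, and $g\ge\gamma\Delta/12>\varepsilon$ at all $T$ queries. Since $T=\Omega(R\sqrt{L\Delta\log\kappa}/\varepsilon)$, Theorem 4.1(a) is optimal in all four parameters whenever $\kappa\ge\kappa_0$ and $\varepsilon\le\Delta/13$. This remains true if the algorithm can evaluate $g$.

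### 4.2 The Complexity of Star-Convex and Quasar-Convex Minimization

**Corollary 4.3.** *Consider $L$-smooth functions, in arbitrary dimension, that are $\gamma$-quasar-convex about a minimizer within distance $R$ of $w_0$. If $\kappa_\varepsilon=LR^2/\varepsilon$ exceeds a universal constant, the deterministic query complexity of finding an $\varepsilon$-minimizer is $\Theta(\gamma^{-1}\sqrt{\kappa_\varepsilon\log\kappa_\varepsilon})$.*

Convex functions need only $O(\sqrt{\kappa_\varepsilon})$ queries [Nes04]. The case $\gamma=1$ therefore separates star-convexity from convexity.

## 5 Proof of the Main Results

### 5.1 Upper Bounds

We begin with a mean value inequality that also controls the change in the gradient.

**Lemma 5.1.** *Let $f$ be $L$-smooth, let $w$ be the output of Algorithm 1, and put $\omega=\sum_j\|b_j\|$. Then $w=x+\tau p+e$ with $\tau\in[0,1]$ and $\|e\|\le\omega/(2L)$. Moreover, $\|\nabla f(w)-\nabla f(x)\|\le\omega$, and*
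$$\langle\nabla f(w),p\rangle\ge f(x+p)-f(x)+\frac{\omega^2}{8L}-2^{-m-1}L\|p\|^2.$$

*Proof.* The form of $w$ follows from the update rule. In round $j$, the gradient of $f$ changes by at most $\|b_j\|/2$ in the first branch, and by exactly $b_j$ in the second. This gives the gradient bound.

Let $S_j=2^j[f(y_j+2^{-j}p)-f(y_j)]$. Then
$$D_j(y_j)+D_j(y_j+p_j)=2^{-j}S_j,\qquad S_{j+1}=2^{j+1}D_j(y_{j+1}).$$
Since $D_j$ is $2L$-smooth, $D_j(y_j+b_j/(2L))\ge D_j(y_j)+\|b_j\|^2/(4L)$. So $D_j(y_{j+1})$ is at least the larger of the two quantities compared in round $j$, and hence at least their average. Thus
$$S_{j+1}\ge S_j+2^j\|b_j\|^2/(4L).$$
By Cauchy–Schwarz, $\omega^2\le2\sum_j2^j\|b_j\|^2$, so $S_m\ge S_0+\omega^2/(8L)$. Finally, smoothness gives $S_m\le\langle\nabla f(w),p\rangle+2^{-m-1}L\|p\|^2$. ∎

**Lemma 5.2.** *Let $f$ be $L$-smooth. At every cut of Algorithm 2, with $z$ taken before its update,*
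$$\langle\nabla f(w),w-z\rangle+\tfrac\eta2\|\nabla f(w)\|^2\le2\delta/\theta,\tag{2}$$
*and the cut increases $\frac L2\|p\|^2$ by at most $\delta/8$. The algorithm makes at most $mK+K/8$ descent steps and at most $8mK$ queries.*

*Proof.* At a cut, both descent candidates have failed. The function $\mathcal E$ is $2L$-smooth, with $\nabla\mathcal E(x)=\nabla f(x)-L\theta p$. So the first failure gives
$$\|\nabla f(x)\|\le2\sqrt{L\delta}+L\theta\|p\|.$$
The second failure gives
$$f(x+p)-f(x)\ge\tfrac L2\big(1-(1-\theta)^2\big)\|p\|^2-\delta\ge\tfrac34L\theta\|p\|^2-\delta.$$
Put $a=\nabla f(w)$ and $Z=\delta+\frac{L\theta}4\|p\|^2+\frac{\omega^2}{8L}$. Lemma 5.1 and Cauchy–Schwarz yield
$$\langle a,p\rangle\ge Z-2\delta,\qquad\|a\|^2\le\big(2\sqrt{L\delta}+L\theta\|p\|+\omega\big)^2\le(4+4\theta+8)LZ\le16LZ.$$
Also $\|e\|^2\le2Z/L$, so $\langle a,e\rangle\le6Z$. Since $w-z=-(\theta^{-1}-\tau)p+e$ and $\theta^{-1}\ge16$,
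$$\langle a,w-z\rangle\le\frac{2\delta}\theta-\Big(\frac1\theta-7\Big)Z\le\frac{2\delta}\theta-\frac Z{2\theta}.$$
Adding $\frac\eta2\|a\|^2\le Z/(2\theta)$ proves (2).

The cut replaces $p$ by $p-a/(16L)$. The change in $\frac L2\|p\|^2$ is
$$-\frac{\langle a,p\rangle}{16}+\frac{\|a\|^2}{512L}\le\frac{2\delta-Z}{16}+\frac Z{32}\le\frac\delta8.$$

The energy $f(x)-\inf f+\frac L2\|p\|^2$ is non-negative and is initially at most $\Delta$. It falls by at least $\delta$ at a descent step and rises by at most $\delta/8$ at a cut. So there are at most $mK+K/8$ descent steps. Each pass through the loop uses three queries, and a cut uses $3m+1$ more. The total is at most $3(mK+9K/8)+(3m+1)K\le8mK$. ∎

*Proof of Theorem 3.1.* The energy never exceeds $\Delta+K\delta/8\le2\Delta$, so $\|p\|\le2\sqrt{\Delta/L}$ throughout. A gradient step on $\mathcal E$ lowers the energy by at least $L$ times its squared length. Hence every descent step has length at most $2\sqrt{\Delta/L}$, and $x$ travels a total distance $\Lambda\le4mK\sqrt{\Delta/L}$.

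Descent steps move $p$ by at most $\theta\Lambda$ in total, and each cut raises $\|p\|^2$ by at most $\delta/(4L)$. For $a,b,s\ge0$ we have $\sqrt{(a+b)^2+s}\le\sqrt{a^2+s}+b$. By induction, the final $p$ therefore satisfies $\|p\|\le\sqrt{K\delta/(4L)}+\theta\Lambda$.

At termination, $\sum_k\nabla f(w_k)=(w_0-z)/\eta=16L(\theta(w_0-x)-p)$. Hence
$$\Big\|\frac1K\sum_k\nabla f(w_k)\Big\|\le\sqrt{L\Delta}\Big(\frac8{K\sqrt m}+128m\theta\Big)\le\frac{\sqrt{L\Delta}}B\le(\mu\varepsilon/2)^{1/\alpha}.$$
So some $k$ has $\langle-\nabla f(w_k),u\rangle\le(\mu\varepsilon/2)^{1/\alpha}$, and then $g(w_k)\le\xi+\varepsilon$. Since $m=O(\log B)$, we have $8mK=O(B\sqrt{\log B})$. ∎

*Proof of Theorem 4.1.* If $z^+=z-\eta\nabla f(w)$, then
$$\langle\nabla f(w),w-v\rangle=\frac{\|z-v\|^2-\|z^+-v\|^2}{2\eta}+\langle\nabla f(w),w-z\rangle+\frac\eta2\|\nabla f(w)\|^2.\tag{3}$$

(a) Average (3) over the cuts. Proxy convexity, (2) and $\kappa\le4^m/m$ give
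$$\frac1K\sum_kg(w_k)-h(v)\le\frac{8L\theta R^2}K+\frac{2\Delta}{\theta mK}\le\frac{10\Delta\,2^m}{mK}.$$
The minimality of $m$ and $\kappa\ge16$ imply $4^m\le4m\kappa$ and $m\le\log_2\kappa$. So the right side is at most $20R\sqrt{L\Delta}/(K\sqrt m)\le\varepsilon$, and $8mK$ obeys the stated bound.

(b) Let $s=R\sqrt{L/(2(\Delta+\nu T))}$, $\eta=s/L$ and $x_1=z_1=w_0$. Draw independent $r_t\in[0,1]$ with density $sr^{s-1}$, and set
$$w_t=z_t+r_t(x_t-z_t),\qquad x_{t+1}=w_t-\nabla f(w_t)/L,\qquad z_{t+1}=z_t-\eta\nabla f(w_t).$$
Condition on the past and put $\varphi(r)=f(z_t+r(x_t-z_t))$. Integration by parts gives
$$\mathbb E\langle\nabla f(w_t),w_t-z_t\rangle=s\int_0^1r^s\varphi'(r)\,dr=s\,[f(x_t)-\mathbb Ef(w_t)].$$
The assumption on $f$ gives $\frac\eta2\|\nabla f(w_t)\|^2\le s[f(w_t)-f(x_{t+1})+\nu]$. Summing (3),
$$\mathbb E\sum_{t\le T}\langle\nabla f(w_t),w_t-v\rangle\le\frac{LR^2}{2s}+s(\Delta+\nu T)=R\sqrt{2L(\Delta+\nu T)}.$$
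Proxy convexity completes the proof. ∎

### 5.2 Lower Bound

The adversary tilts the gradient slightly at each query, so that quasar-convexity holds there. It can keep doing so until about $m$ queries fall close together. At such a cluster it pays by placing the minimizer farther away, so each query costs only a $1/m$ share of that payment. One hidden coordinate then extends the inequality from the queries to the whole space.

*Proof of Theorem 4.2.* In this proof, "smooth" means $C$-smooth. Let $m$ be an integer larger than a universal constant. Put $\beta=4^{-m}$ and $t=16^m$, and let $T$ be a multiple of $t$. Set
$$M=6\gamma T/m,\qquad D=M/\beta,\qquad R_0=216M\sqrt{mT},$$
and assume $M\ge32^m$. We choose $m$ and $T$ in Step 5.

**Step 1: The fixed functions.** A point $w$ has coordinates $x_1,\dots,x_T$ and, for each block $b=1,\dots,T/t$, coordinates $s_b,y_{b,1},\dots,y_{b,t}$. We use the conventions $x_0=1$ and $y_{b,0}=\beta s_b$.

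Let $\Gamma(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\Phi(a)=\Gamma((a+2)/6)$. Then $\Phi'\ge1/8$ on $[-1,3]$, and $\Phi'=0$ on $[4,\infty)$. Define
$$J=\sum_{i=1}^T\big[1-\Gamma(x_{i-1})\Phi(x_i)\big],\qquad H_1=\sum_{i=1}^T(-x_i)_+^2,\qquad P=(\|w\|-R_0)_+^2,$$
$$H_2=\sum_b\sum_{l=1}^t(y_{b,l-1}-y_{b,l})^2+\sum_\iota(|w_\iota|-D)_+^2,\qquad H=H_1+H_2,$$
where $\iota$ ranges over all coordinates. These functions are smooth: $P$ is the squared distance to a ball, and in the others each coordinate occurs in a bounded number of smooth terms.

We also need a cutoff. The Moreau envelope
$$e(w)=\min_z\{(\|z\|_\infty-\tfrac12)_++\|w-z\|^2\}$$
is $2$-smooth and even in each coordinate. Its gradient is a subgradient of the first term at the minimizer, so $\|\nabla e\|_1\le1$. It vanishes when $\|w\|_\infty\le1/2$, and it is at least $\|w\|_\infty-3/4$.

Hence $\chi=1-\Gamma(4e)$ is smooth, takes values in $[0,1]$, and satisfies $\|\nabla\chi\|_1\le6$. It equals $1$ when $\|w\|_\infty\le1/2$ and $0$ when $\|w\|_\infty\ge1$, with zero gradient on both sets. By evenness, $\partial_\iota\chi(w)=0$ whenever $w_\iota=0$.

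**Step 2: The adversary.** Round $j=(b-1)t+l$, where $1\le l\le t$, *releases* the coordinates $x_j$ and $y_{b,l}$, and also $s_b$ if $l=1$. Write $s^j$ for this block's coordinate $s_b$. Suppose for now that the $j$th query $q_j$ is supported on coordinates released before round $j$. In Steps 2 and 3, distances are measured in $\ell_\infty$.

For each of the $m$ radii $r\in\{2^{-2},\dots,2^{-m-1}\}$, the adversary adds in round $j$ the *bump*
$$\psi_{j,r}(w)=-\beta\,[s^j(w)-s^j(q_j)]\,\chi\big((w-q_j)/r\big),$$
provided that both of the following hold:

- (i) every earlier query is at distance at least $r$ from $q_j$;
- (ii) fewer than $m$ earlier queries are within distance $1/2$ of $q_j$.

Let $\phi$ be the sum of all bumps added in the $T$ rounds, and put $F=T+1+J+\phi$.

Any point is within distance $1/4$ of at most $m$ queries that received a bump, since otherwise the last of them would violate (ii). So it lies in the supports of at most $m^2$ bumps. Each bump is $C\beta/r$-smooth and satisfies $|\psi_{j,r}|\le\beta$ and $\|\nabla\psi_{j,r}\|_1\le7\beta$. Since $m^2\beta2^{m+1}\le C$, the function $F$ is smooth, and
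$$T\le F\le3T,\qquad\|\nabla\phi\|_1\le7m^2\beta.\tag{4}$$

By (i), bumps added after round $j$ have zero value and gradient at $q_j$. So $F(q_j)$ and $\nabla F(q_j)$ are determined in round $j$. The gradients of $F$, $H$ and $P$ at $q_j$ are supported on coordinates released up to round $j$. For $J$ this uses $\Gamma(0)=\Gamma'(0)=0$, and for $\phi$ it uses the evenness of $\chi$.

**Step 3: The inequality at the queries.** Let $i(j)$ be the least $i\ge1$ with $x_i(q_j)\le2$. It exists because $x_j(q_j)=0$. Let $n_i$ be the number of rounds with $i(j)=i$. Define $v$ by
$$x_i(v)=4+152M\min(n_i,m),\qquad s_b(v)=D,\qquad y_{b,l}(v)=M.$$
Then $\|v\|_\infty\le D$ and $H(v)=0$. Since $\sum_i\min(n_i,m)^2\le mT$ and $D^2=tM^2$,
$$\|v\|^2\le32T+2\cdot152^2M^2mT+2M^2T\le R_0^2.$$
Differentiating term by term gives, at every $w$,
$$\langle\nabla\varphi(w),w-v\rangle\ge2\varphi(w)\qquad\text{for }\varphi\in\{H_1,H_2,P\}.\tag{5}$$

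We claim that every query $q$ satisfies
$$\langle\nabla(F+H)(q),q-v\rangle\ge H(q)+mM/2.\tag{6}$$
Let $I=\{j\le T:\|q_j-q\|_\infty\le1\}$ and $n=\min(|I|,m)$. Put $\pi_i=-\partial_{x_i}(J+H_1)(q)$. Then $\pi_i\ge2(-x_i(q))_+\ge0$, and $\pi_i=0$ if $x_i(q)\ge4$.

If $i=i(j)$ for some $j\in I$, then $x_{i-1}(q)\ge1$ and $x_i(q)\le3$. This forces $\pi_i\ge1/8$, through $\Phi'$ if $x_i(q)\ge-1$ and through $H_1$ otherwise. The sum of $\min(n_i,m)$ over these indices $i$ is at least $n$. Therefore
$$\langle\nabla(J+H_1)(q),q-v\rangle=\sum_i\pi_i\,[x_i(v)-x_i(q)]\ge2H_1(q)+19Mn.$$
By (5), the claim will follow from
$$H_2(q)+19Mn+\langle\nabla\phi(q),q-v\rangle\ge mM/2.\tag{7}$$

*Case 1: $X:=\|q\|_\infty>2D$.* Here $H_2(q)\ge X^2/4$. By (4), the inner product in (7) is at least $-14m^2\beta X\ge-X$. Since $X^2/4-X\ge X\ge mM$, inequality (7) holds.

In the remaining cases, $\|q-v\|_\infty\le3D$.

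*Case 2: $s^j(q)>D/2$ for some $j\in I$.* Let $b$ be the block of round $j$. Since $y_{b,t}(q_j)=0$, we have $|y_{b,t}(q)|\le1$, while $y_{b,0}(q)>M/2$. By Cauchy–Schwarz,
$$H_2(q)\ge(M/2-1)^2/t\ge2^mM/16.$$
By (4), the inner product in (7) is at least $-21m^2M$. So (7) holds for large $m$.

*Case 3: $s^j(q)\le D/2$ for all $j\in I$.* Only bumps with $j\in I$ contribute at $q$. The product rule gives
$$\langle\nabla\psi_{j,r}(q),q-v\rangle\ge\frac M2\,\chi\Big(\frac{q-q_j}r\Big)-18M\cdot\mathbf 1\{r/2<\|q-q_j\|_\infty<r\}.$$
For each $j$, the indicator is nonzero for at most one $r$. At most $n$ rounds contribute, so the negative terms cost at most $18Mn$. It remains to find at least $m-2n$ bumps whose cutoff equals $1$ at $q$. The left side of (7) is then at least
$$19Mn+\tfrac M2(m-2n)-18Mn=mM/2.$$

There is nothing to prove if $n=m$, so let $n=|I|<m$. Call a radius $r$ *clean* if no query lies at a distance in $(r/2,3r/2)$ from $q$. Only queries in $I$ can spoil a radius, and each spoils at most two. So at least $m-2n$ radii are clean.

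For a clean $r$, let $q_j$ be the earliest query within $r/2$ of $q$. It exists because $q$ is itself a query. Every earlier query is at least $3r/2$ from $q$, hence at least $r$ from $q_j$, so (i) holds. Every query within $1/2$ of $q_j$ has its index in $I$, so (ii) holds. Thus $\psi_{j,r}$ was added, and its cutoff equals $1$ at $q$. This proves (6).

**Step 4: The inequality everywhere.** Distances are now Euclidean. Let
$$\varrho(w)=\min\{\sqrt T,\ \min_j\|w-q_j\|\}.$$
We first construct a $2$-smooth function $V$ with $\varrho^2/2\le V\le\varrho^2$.

The function $\Psi=\varrho^2+\|\cdot\|^2$ is a minimum of quadratics with Hessian at most $4I$. Hence
$$\Psi(w+a)+\Psi(w-a)-2\Psi(w)\le4\|a\|^2.$$
Its convex envelope $\Psi^c$ obeys the same bound, as one sees by shifting every point of a convex combination by $\pm a$. Put $V=\Psi^c-\|\cdot\|^2$. Both $\|\cdot\|^2+V$ and $\|\cdot\|^2-V$ are then convex, so $V$ is $2$-smooth. Clearly $V\le\varrho^2$.

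Since $\varrho$ is $1$-Lipschitz, $\varrho(w')^2+\|w'-w\|^2\ge\varrho(w)^2/2$. So the affine function $w'\mapsto\varrho(w)^2/2+2\langle w',w\rangle-\|w\|^2$ lies below $\Psi$. Evaluating it at $w$ gives $V\ge\varrho^2/2$.

Add one more coordinate $\zeta$, which is never released, and define
$$\rho=\sqrt{\zeta^2+V(w)},\qquad E=\zeta\rho.$$
The function $\rho^2$ is non-negative and $2$-smooth. Off the finite set $\{\rho=0\}$, it follows that $\|\nabla\rho\|\le1$ and that $\nabla\rho$ has local Lipschitz constant at most $2/\rho$. So $\nabla E$ has local Lipschitz constant at most $4$ there. Since $|E|\le\rho^2$ and $\|\nabla E\|\le2\rho$, the function $E$ is $4$-smooth everywhere. Its value and gradient vanish at each $(q_j,0)$.

Let $\Upsilon(a)=\int_0^a\min(1,s_+/T)\,ds$. For universal constants $A_1\ge3$ and $A_2>0$ chosen below, put
$$G=F-A_1E,\qquad f_0=\Upsilon(G)+H+A_2P,\qquad\hat v=(v,4R_0).$$
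If $G\ge0$, then $\zeta\le\sqrt T\le R_0$ by (4). Hence $f_0(\hat v)=0$. Also $f_0\ge0$ and $f_0(0)\le3T$.

At $(q_j,0)$, the value and gradient of $f_0$ are those of $F-T/2+H+A_2P$. In particular, they are determined in round $j$, the gradient is supported on released coordinates, and $f_0(q_j,0)\ge T/2$.

By (4) and smoothness, $\|\nabla F\|\le C\sqrt T$. Where $0\le G\le T$, we have $0\le\zeta\le\sqrt T$, and so $\|\nabla G\|\le C\sqrt T$. Elsewhere $\Upsilon'(G)$ is locally constant. Since $\Upsilon'$ is $1/T$-Lipschitz with values in $[0,1]$, the function $f_0$ is $L_0$-smooth for a universal $L_0$.

It remains to show that $S[f_0]\ge0$, where
$$S[\varphi]=\langle\nabla\varphi,(w,\zeta)-\hat v\rangle-\gamma\varphi.$$
By (5), $S[H]\ge0$ and $S[P]\ge P$. By convexity, $\Upsilon(a)\le a\Upsilon'(a)$. Therefore
$$S[f_0]\ge\Upsilon'(G)\,\big(S[F+H]+A_1S[-E]+A_2S[P]\big).\tag{8}$$
We may assume $G>0$, so that $\zeta\le R_0$. We have $\partial_\zeta E\ge\rho$ and, when $\rho>0$,
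$$\|\nabla_wE\|\le|\zeta|\sqrt V/\rho\le\min(\rho/2,\sqrt T).$$
Since $4R_0-(1-\gamma)\zeta\ge3R_0$, this gives
$$S[-E]\ge3R_0\rho-\min(\rho/2,\sqrt T)\,\|w-v\|.\tag{9}$$

Suppose first that $\|w\|\le3R_0$. Then (9) gives $S[-E]\ge R_0\rho\ge R_0\varrho/\sqrt2$. We also have $S[F+H]\ge-CR_0\varrho$, for the following reasons.

- If $\varrho=\sqrt T$, this follows from $\|\nabla F\|\le C\sqrt T$, $F\le3T$ and $S[H]\ge0$.
- Otherwise some query $q$ is at distance $\varrho$ from $w$, and $\|q\|\le4R_0$. By (4), (6) and $mM/2=3\gamma T$, we have $S[F+H](q)\ge0$. On the ball of radius $4R_0$, the smooth function $F+H$ has gradient norm at most $CR_0$, because $\nabla H(0)=0$. So $S[F+H]$ is $CR_0$-Lipschitz on this ball.

A large universal $A_1$ therefore makes the right side of (8) non-negative.

Suppose next that $\|w\|>3R_0$. Then $S[F+H]\ge-C\|w\|^2$, and $S[-E]\ge-\|w\|^2$ by (9). On the other hand, $S[P]\ge\frac49\|w\|^2$. A large universal $A_2$ makes the right side of (8) non-negative here too. Thus $f_0$ is $\gamma$-quasar-convex about $\hat v$.

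**Step 5: Rotation and scaling.** Let $d$ be the number of coordinates of $f_0$ plus $T$. For a matrix $U$ with orthonormal columns in $\mathbb R^d$, one for each coordinate of $f_0$, set
$$f(a)=\frac\Delta{3T}\,f_0\Big(\frac{5R_0}RU^\top a\Big).$$
We choose $U$ while the algorithm runs. After its $j$th query $a_j$, pick the columns for the coordinates released in round $j$ orthogonal to $a_1,\dots,a_j$ and to the earlier columns. Pick the column for $\zeta$ last, orthogonal to all queries and all other columns.

Then $\frac{5R_0}RU^\top a_j=(q_j,0)$, where $q_j$ is known in round $j$ and has the support assumed in Step 2. By Step 4, the answer to $a_j$ involves only columns and bumps already chosen. So the interaction is a valid run of the algorithm on the final $f$. Since $\|\hat v\|\le5R_0$, properties 1–3 hold with minimizer $\frac R{5R_0}U\hat v$.

The function $f$ is $L$-smooth if $25L_0R_0^2/(3T)\le\kappa$. This condition reads $C_1\gamma^2T^2/m\le\kappa$ for a universal $C_1$. Take $m=\lfloor\frac1{20}\log_2\kappa\rfloor$, and let $T$ be the largest multiple of $t$ satisfying the condition. Since $t\le\kappa^{1/5}$, for large $\kappa_0$ we get
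$$T\ge\tfrac12\gamma^{-1}\sqrt{\kappa m/C_1},\qquad M\ge3\sqrt{\kappa/(C_1m)}\ge\kappa^{1/4}\ge32^m.$$
This verifies the assumption on $M$ and proves the theorem. ∎

*Proof of Corollary 4.3.* The lower bound is Theorem 4.2 with $\Delta=7\varepsilon$. For the upper bound, put
$$\tilde f(w)=f(w)-f(v)+L(\|w-w_0\|-R)_+^2.$$
This function is $3L$-smooth and $\gamma$-quasar-convex about $v$. Algorithm 2 uses only differences of function values, so $f(v)$ need not be known.

Let $\Delta_i=2^{-i}LR^2$, so that $\tilde f(w_0)\le\Delta_0$. Any point with $\tilde f\le\Delta_i$ is within $2R$ of $w_0$, and hence within $3R$ of $v$. Starting from such a point, apply Theorem 4.1(a) with the proxy from (1), with $\kappa=27\cdot2^i$ and accuracy $\gamma\Delta_i/4$. The best returned point has $\tilde f\le\Delta_{i+1}$, at a cost of $O(\gamma^{-1}\sqrt{2^i(i+1)})$ queries. Summing over $0\le i<\lceil\log_2\kappa_\varepsilon\rceil$ gives the claim. ∎

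## 6 Additional Related Work

Algorithm 2 follows the usual pairing of a descent sequence with a mirror descent sequence [AO17]. Coupling the two by a low-dimensional search was developed for quasar-convex functions in [GGK23, NGGD21, HSS20]. Later work treats non-Euclidean norms and weak smoothness [LLK24], constraints [Mar25], and zeroth-order oracles [GH26]. Riabinin, Khaled and Richtárik [RKR25] analyze gradient descent under an assumption close to proxy convexity. Sampling a point on a segment to turn a function difference into an expected slope, as in Theorem 4.1(b), is also central to [CMO23].

Our lower bound uses several known tools. The rotation argument goes back to [NY83]. The chain $J$ is modeled on [CDHS20], the quadratic chain in $H_2$ is from [Nes04], and $V$ is a regularization of Lasry–Lions type [LL86]. Deterministic binary search and gaps between deterministic and randomized algorithms both appear in the study of Goldstein stationarity for non-smooth functions [Jor+23, Kor26]. To our knowledge, the shifted bisection, the multiscale adversary and the resulting $\sqrt{\log}$ rates are new.

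## 7 Conclusion

We determined the deterministic query complexity of smooth proxy convex optimization up to a universal constant, and with it that of smooth star-convex and quasar-convex optimization. The same algorithm accelerates directional proxy PL guarantees for one-hidden-layer networks. We have not proved lower bounds matching Theorem 3.1 or Theorem 4.1(b). Our accelerated rates also require smoothness, so they do not cover exact ReLU activations.
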